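\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Price of a Write-Once Memory Stack in Data-Driven MRAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memory-based model reference adaptive control (MRAC) replaces persistent excitation by rank conditions on stored samples. The architecture of Basu Roy, Bhasin and Kar also dispenses with singular value maximization and purging of its two stacks. This paper determines what is lost when stored samples are never replaced. Consider any controllable plant with $n$ states and $d$ inputs, a matched reference model with a full-rank input matrix, and finite closed-loop runs whose signals are bounded by one and have excitation level $\alpha$. For the state--reference stack with $q\ge n+d$ slots, the best minimum eigenvalue that a deterministic causal rule can guarantee is $\alpha^{E+o(1)}$ as $\alpha\to0$, where $E=q/(q-n-d+1)$. For the filtered identification stack, with $n+d\ge3$, the exponent is again $E$ when $n+d-1$ divides $q$, and it is at least $(n+d)/3$ for the shortest stack. For $n+d\ge3$, retaining a fixed fraction of the excitation takes $\Theta(\log(1/\alpha))$ writes. With two or more inputs, the loss persists for all time on runs that decay to rest.
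\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{arameter} convergence in classical MRAC depends on excitation that never ends. Concurrent learning \cite{CL} removes this requirement by reusing a stack of recorded samples. The stack needs full rank, and the smallest eigenvalue of its Gram matrix governs the convergence rate and the sensitivity to errors. Stacks are therefore usually maintained by singular value maximization \cite{SV} or by purging \cite{Purge}.

Basu Roy, Bhasin and Kar \cite{BBK} treat linear plants for which the system matrices and the state derivative are all unavailable. One stack identifies the plant in finite time, and a second drives the controller gains to their ideal values. Recording stops once the rank conditions hold, and Remark 2 of \cite{BBK} proposes a tuning gain in place of further maintenance. This points to the simplest possible memory, in which each slot is written once. The storing rule is not detailed in \cite{BBK}, which raises the question of how good the best such rule can be.

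Later work shows that excitation over an interval is equivalent to the existence of full-rank samples \cite{Wang}, and gives conditions on recorded data for gain convergence \cite{WBW}. Other designs avoid samples by integrating the regressor \cite{Ogri}. These results do not say how well a few samples can be chosen without knowledge of the future.

The closest results come from numerical linear algebra. Cohen, Musco and Pachocki \cite{CMP} select rows of a matrix irrevocably. They prove that spectral approximation needs a number of rows logarithmic in the ratio of the matrix norm to the additive error. Woodruff and Yasuda \cite{WY} analyze a deterministic threshold rule. The lower bounds in these works let an adversary choose the rows freely, and they demand approximation in every direction. In MRAC only the smallest eigenvalue is at stake. Moreover, the data lie on one trajectory of a fixed plant, possibly with a single input, and may be sampled at any real instant.

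The contribution of this paper is a set of impossibility bounds under these dynamical constraints. They hold for every plant satisfying Assumption \ref{as} below and every deterministic causal rule. With $q$ slots and $\nu=n+d-1$, excitation $\alpha$ is degraded to $\alpha^{q/(q-\nu)}$. This exponent is exact for the state--reference stack. For the filtered stack with $\nu\ge2$, it is exact when $\nu$ divides $q$, and two-sided bounds are given otherwise. The rule that attains it uses the method of \cite{CMP,WY}. The new part is the converse, which combines a switching argument with estimates for exponential sums having prescribed zeros.

\section{Memory-Based MRAC}
The plant, reference model and control law of \cite{BBK} are
\begin{gather*}
\dot x=Ax+Bu,\qquad \dot x_m=A_mx_m+B_mr,\\
u=K_x^Tx+K_r^Tr,
\end{gather*}
where $x\in\mathbb R^n$, $u,r\in\mathbb R^d$, and $A_m$ is Hurwitz.

\begin{assum}\label{as}
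The pair $(A,B)$ is controllable, $B_m$ has rank $d$, and some $K_x^*,K_r^*$ satisfy $A+BK_x^{*T}=A_m$ and $BK_r^{*T}=B_m$.
\end{assum}

It follows that $B$ has rank $d$ and $K_r^*$ is invertible. Only one property of the update laws of \cite{BBK} is needed: if initially $x=x_m$ and $(K_x,K_r)=(K_x^*,K_r^*)$, then these equalities persist, whatever is stored.

The stack $H$ stores samples of $\zeta_H=(x,r)$. The stack $W$ stores samples of the filtered regressor, or equivalently of
\[
\dot\zeta_W=k_m\big((x,u)-\zeta_W\big),\qquad \zeta_W(t_0)=0,
\]
where $k_m>0$. For $X\in\{H,W\}$, let $\Omega=\sum_i\zeta_X(t_i)\zeta_X(t_i)^T$, summed over the storage times.

Up to a permutation of coordinates, the matrices $Z^TZ$ and $M^TM$ of \cite{BBK} are $I_d\otimes\Omega$ for $H$ and $k_m^{-2}I_n\otimes\Omega$ for $W$. Thus each rank condition reads $\Omega>0$. The stack $H$ enters the convergence rate of \cite{BBK} through $k_\phi\lambda_{\min}(\Omega)$, where $k_\phi$ is the tuning gain. For $W$, the identifier $(M^TM)^{-1}M^TG$ amplifies errors in the stored outputs $G$ with worst-case gain $k_m\lambda_{\min}(\Omega)^{-1/2}$.

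\begin{mydef}
A \emph{run} is a closed-loop trajectory on a compact interval, with $r$ piecewise continuous and right-continuous, along which $\|(x,r)\|\le1$ and $\|(x,u)\|\le1$. It has \emph{level} $\alpha$ for $X$ if, on some subinterval,
\[
\frac1T\int_t^{t+T}\zeta_X\zeta_X^T\ge\alpha I .
\]
\end{mydef}

\begin{mydef}
A \emph{write-once rule} with $q$ slots may append the current value $\zeta_X(t)$ to the stack at any instant, at most $q$ times in all. Its decisions are deterministic. They may depend on the plant, on $\alpha$, and on the present and past of all signals. Its \emph{guarantee} is the infimum of the final value of $\lambda_{\min}(\Omega)$ over runs of level $\alpha$. The supremum of the guarantees of all such rules is $\mu_X(q,\alpha)$.
\end{mydef}

Full rank requires $q\ge n+d$, which is assumed throughout. Define
\[
\nu=n+d-1,\qquad s=q-\nu,\qquad E=\frac qs=1+\frac\nu s,
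\]
\[
E_X=\liminf_{\alpha\to0}\frac{\ln\mu_X(q,\alpha)}{\ln\alpha}.
\]
A larger exponent means a weaker guarantee. Put $\delta=0$ for $X=H$ and $\delta=1$ for $X=W$. From Section III-B onward, statements about $W$ assume $\nu\ge2$. Constants may depend on the plant, the reference model and $k_m$.

\section{Limits of Write-Once Memory}
\subsection{An Attainable Guarantee}
The following rule is a ridge leverage test \cite{CMP,WY} with a large threshold. The proof is their determinant argument, with the smallest eigenvalue treated separately.

\begin{theorem}\label{th:rule}
Let $0<\alpha\le1$ and $\mu=(\alpha/11)^E$. While a slot is free, store $\zeta_X(t)$ whenever
\begin{equation}\label{test}
\zeta_X(t)^T(\mu I+\Omega)^{-1}\zeta_X(t)\ge\frac{\alpha}{2\mu}.
\end{equation}
For either stack this rule guarantees at least $\mu$. In particular, $E_X\le E$.
\end{theorem}
\begin{proof}
By right-continuity, each next storage time is attained. After a storage, the left side of \eqref{test} is below one, and hence below the threshold.

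Suppose that a run of level $\alpha$ ends with $w^T\Omega w<\mu$ for a unit vector $w$. At some time $t$ one has $(w^T\zeta_X(t))^2\ge\alpha$. By the Cauchy--Schwarz inequality, \eqref{test} holds at $t$ even with the final $\Omega$. Since $\Omega$ only increases, all $q$ slots must have been used.

Each storage multiplies $\det(\mu I+\Omega)$ by more than $\alpha/(2\mu)$. The smallest eigenvalue of the final $\mu I+\Omega$ is below $2\mu$. The other $\nu$ eigenvalues sum to at most $\nu+q$, so their product is at most $(1+q/\nu)^\nu\le e^q$. Therefore
\[
\mu^{\nu+1}\Big(\frac{\alpha}{2\mu}\Big)^q<2\mu e^q .
\]
This gives $\mu^s>(\alpha/(4e))^q>(\alpha/11)^q$, a contradiction.
\end{proof}

\subsection{Runs That Force a Rule to Store}
The runs constructed here grow inside a hyperplane and then switch to a nearby hyperplane. The switch supplies the excitation. Only samples taken before it carry information about the new normal direction, so a rule must always be prepared for it.

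Write $D=d/dt$ and $Jy=(y,\dot y,\dots,y^{(\nu)})^T$ for a scalar function $y$. Derivatives at break points are taken from the right. Heymann's lemma \cite{Hey} will be used: if $(A,B)$ is controllable and $Bb\ne0$, then $(A+BF,Bb)$ is controllable for some $F$.

\begin{lem}\label{lem:gen}
For each $X$ and $K>0$ there is an invertible matrix $S$ with the following property. Let $y$ be piecewise smooth on a compact interval and zero near its left end. Suppose that $y^{(i)}$ is continuous for $i<\nu+\delta$ and that $|y^{(i)}|\le K$ for $i\le\nu+1$. Then there is a run with $\zeta_X=SJy$. Functions that agree before a time $t$ give runs that agree before $t$.
\end{lem}
\begin{proof}
Regard $(x,u)$ as a state and $\dot u$ as the input. This system is controllable and has order $\nu+1$. Heymann's lemma and the controller canonical form give an invertible $S_0$ such that $(x,u)=S_0Jy$ solves the plant equation for every smooth $y$. The last column of $S_0$ is an input direction of the extended system. Hence $x$ does not involve $y^{(\nu)}$, and jumps of $y^{(\nu)}$ are allowed.

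For $H$ take $(x,u)=\epsilon S_0Jy$. For $W$ take $(x,u)=\epsilon S_0J(y+\dot y/k_m)$, which gives $\zeta_W=\epsilon S_0Jy$. Start from $x_m=0$ and the ideal gains, and apply
\[
r=(K_r^{*T})^{-1}(u-K_x^{*T}x).
\]
The closed loop then produces this trajectory, and $(x,r)$ is an invertible linear image of $(x,u)$. A small fixed $\epsilon>0$ ensures the norm bounds.
\end{proof}

Fix a real monic polynomial $P$ of degree $\nu$ with simple roots in the open right half-plane. Let the entries of $a(t)\in\mathbb R^\nu$ be a basis of $\ker P(D)$, and let $f(t)=\sum_{P(\lambda)=0}e^{\lambda t}$. The functions $f,\dots,f^{(\nu-1)}$ also form a basis. Thus each $c\in\mathbb R^\nu$ determines a unique monic polynomial $P_c$ of degree $\nu$ with
\[
P_c(D)f=c^Ta .
\]
It is affine in $c$, and $P_0=P$.

Let $f_{t_*,c}$ equal $f$ before $t_*$. From $t_*$ onward, let it be the solution $h$ of $P_c(D)h=0$ with $h^{(i)}(t_*)=f^{(i)}(t_*)$ for $i<\nu$. Finally, put
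\[
N(c,t)=\|c^Ta\|_{L^2[t-1,t]} .
\]

\begin{lem}\label{lem:switch}
There are $K,\kappa_0>0$ such that, for all $t_*\le0$ and $\|c\|\le1$, the function $y=f_{t_*,c}$ has the following properties.\footnote{Lemmas \ref{lem:switch} and \ref{lem:schur} are proved in the Appendix.}
\begin{enumerate}
\item $|y^{(i)}|\le K$ on $(-\infty,t_*+1]$ for $i\le\nu+1$.
\item The jump of $y^{(\nu)}$ at $t_*$ is $-c^Ta(t_*)$.
\item $\int_{t_*-1}^{t_*+1}Jy\,(Jy)^T\ge\kappa_0N(c,t_*)^2I$.
\end{enumerate}
\end{lem}

The filtered signal cannot jump. For $W$ the switch must therefore occur at a zero of $c^Ta$. This is the only difference between the two stacks in what follows.

\begin{lem}\label{lem:force}
There are $C_0\ge1$ and $\sigma_0>0$, depending on $P$ and $a$ but not on $q$, with the following property. Suppose that $0<\sigma\le\sigma_0$, $\tau>0$ and
\[
\mu_X(q,\sigma^2/C_0)>C_0\tau^2 .
\]
Then there are times $t_1\le\dots\le t_q=0$ such that
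\begin{equation}\label{force}
\sum_{i:\,t_i<t}\big(c^Ta(t_i)\big)^2>\tau^2
\end{equation}
for every pair $(t,c)$ satisfying
\begin{equation}\label{adm}
t\le0,\quad\|c\|\le1,\quad N(c,t)\ge\sigma,\quad\delta\,c^Ta(t)=0 .
\end{equation}
\end{lem}
\begin{proof}
Take $K$ from Lemma \ref{lem:switch} and $S$ from Lemma \ref{lem:gen}, and let
\[
C_0=\max\{1,\ 2\|S\|^2,\ 2\|S^{-1}\|^2/\kappa_0\}.
\]
Choose a unit vector $\bar c$ with $\delta\,\bar c^Ta(0)=0$, and set $\sigma_0=N(\bar c,0)$. Fix a rule whose guarantee exceeds $C_0\tau^2$.

Label time so that runs start at $-L$. Let $\chi$ be a translate of a fixed smooth cutoff, zero near $-L$ and one from $-L+1$ onward. All modes of $f$ decay as $t\to-\infty$. Hence, for large $L$ and all $\|c\|\le1$:
\begin{itemize}
\item $N(c,t)<\sigma$ for $t\le-L+2$;
\item on $[-L,-L+1]$, the derivatives of $\chi f$ up to order $\nu+1$ are bounded by $K$, and $q|P_c(D)(\chi f)|^2\le\tau^2$.
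\end{itemize}
Apply the rule to the run generated by $\chi f$, and list its storage times $t_i$ in $(-L+1,0)$.

Let $(t,c)$ satisfy \eqref{adm}, so that $t>-L+2$. By Lemmas \ref{lem:gen} and \ref{lem:switch}, the function $\chi f_{t,c}$ generates a run on $[-L,t+1]$ of level $\sigma^2/C_0$. By causality, the rule makes the same decisions before $t$ on this run.

Define $w_c$ by the identity $w_c^TSJy=P_c(D)y$. Since $P_c$ is monic, $\|w_c\|\ge1/\|S\|$. Every sample taken at or after $t$ is orthogonal to $w_c$. Consequently
\[
C_0\tau^2<\lambda_{\min}(\Omega)\le\|S\|^2\Big(\tau^2+\sum_{t_i<t}(c^Ta(t_i))^2\Big),
\]
which gives \eqref{force}.

If the list had $q$ entries, the stack would be full before time $0$ and orthogonal to $w_0$. The run generated by $\chi f_{0,\bar c}$ would then have the required level and a singular stack. So the list has at most $q-1$ entries. Padding it with zeros does not change \eqref{force}.
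\end{proof}

\subsection{Runs with Real Modes}
Let $0<\lambda_1<\dots<\lambda_\nu$ be integers, put $\lambda_0=0$, and take $a(t)=(e^{\lambda_lt})_{l=1}^\nu$. Condition \eqref{force} will be tested on exponential sums that vanish at the most recent samples.

\begin{lem}\label{lem:schur}
There is $C_1\ge1$, depending only on the $\lambda_l$, with the following property. For $1\le k\le\nu$ and real $z_1\le\dots\le z_{k-1}$, some function $\sum_{l\le k}c_le^{\lambda_lt}$ vanishes at every $z_i$ and has $c_k=1$ and
\[
|c_l|\le C_1\exp\Big(\sum_{i=l}^{k-1}(\lambda_{i+1}-\lambda_i)z_i\Big).
\]
\end{lem}

For numbers $\vartheta_1\le\dots\le\vartheta_q$, define
\[
U_j(p)=\sum_{l=1}^j\lambda_l\vartheta_{p+l},\qquad U_0(p)=0 .
\]

\begin{lem}\label{lem:gap}
Let $\eta>0$ and $E_X<1+\eta$. Then there are $\vartheta_1\le\dots\le\vartheta_q=0$ with the following property. If $1\le j\le\nu-\delta$, $0\le p\le q-j$ and $\lambda_{j+\delta}\vartheta_{p+j}\ge-1$, then
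\begin{equation}\label{gap}
p\ge1\quad\text{and}\quad U_j(p)-U_j(p-1)\le\eta .
\end{equation}
\end{lem}
\begin{proof}
Equivalence of norms gives $\kappa>0$ such that $N(c,t)\ge\kappa\max_l|c_l|e^{\lambda_lt}$ for all $c$ and $t$. For small $\sigma$, define $\Lambda>0$ and $\tau$ by
\[
e^{-\Lambda}=\nu C_1\sigma/\kappa,\qquad\tau=\sqrt q\,e^{-(1+\eta)\Lambda}.
\]
Since $E_X<1+\eta$, the hypothesis of Lemma \ref{lem:force} holds for some arbitrarily small $\sigma$. Take the resulting times and set $\vartheta_i=t_i/\Lambda$.

Given $j$ and $p$, put $k=j+\delta$ and $t=t_{p+j}$. Apply Lemma \ref{lem:schur} with $z_i=t_{p+i}$ for $1\le i<k$. Multiply the resulting function by $\sigma e^{-\lambda_kt}/\kappa$, and write the product as $c^Ta$. Then $N(c,t)\ge\sigma$. Since $z_i\le0$ and $\lambda_kt\ge-\Lambda$, also $\|c\|\le1$. If $\delta=1$, then $t=z_{k-1}$ is a zero of $c^Ta$. Thus \eqref{adm} holds.

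The terms of \eqref{force} with $i>p$ vanish, so $p\ge1$. Set $z_0=t_p$ and $z_k=t$. For $t'\le z_0$ and $l\le k$,
\[
\lambda_lt'\le\sum_{i=0}^{l-1}(\lambda_{i+1}-\lambda_i)z_i .
\]
Combining this with the coefficient bounds and summing by parts gives
\begin{align*}
|c^Ta(t')|&\le\exp\Big(-\Lambda-\lambda_kz_k+\sum_{i=0}^{k-1}(\lambda_{i+1}-\lambda_i)z_i\Big)\\
&=\exp\Big(-\Lambda-\sum_{l=1}^k\lambda_l(z_l-z_{l-1})\Big).
\end{align*}
The last sum equals $\Lambda\,(U_j(p)-U_j(p-1))$, because its term $l=k$ is zero when $\delta=1$. There are at most $q$ terms in \eqref{force}, and comparison with $\tau$ proves \eqref{gap}.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumption \ref{as}, for every $q\ge n+d$,
\begin{equation}\label{EH}
\mu_H(q,\alpha)=\alpha^{\frac{q}{q-n-d+1}+o(1)}\quad\text{as }\alpha\to0 .
\end{equation}
If $\nu\ge2$, then also
\begin{equation}\label{EW}
E_W\ge1+\max\Big\{\frac{\nu-1}{(1+\sqrt{s+1})^2},\ \Big\lfloor\frac{\nu}{s+2}\Big\rfloor\Big\}.
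\end{equation}
\end{theorem}
\begin{proof}
Fix any $\eta>\max\{0,E_X-1\}$.

\emph{Geometric rates.} Let $R>1$ be rational, and choose integers $\lambda_l$ with $\lambda_{l+1}=R\lambda_l$. The numbers of Lemma \ref{lem:gap} satisfy
\begin{equation}\label{ind}
U_j(p)\le p\eta-jR^{-\delta}
\end{equation}
for $0\le j\le\nu-\delta$ and $0\le p\le q-j$. This is clear for $j=0$, and it follows in general by induction on $p+j$. Indeed, if $\lambda_{j+\delta}\vartheta_{p+j}<-1$, then
\[
U_j(p)=U_{j-1}(p)+\lambda_j\vartheta_{p+j}<U_{j-1}(p)-R^{-\delta}.
\]
Otherwise \eqref{gap} gives $U_j(p)\le U_j(p-1)+\eta$.

Now take $j=\nu-\delta$ and $p=s+\delta$, so that $\vartheta_{p+j}=\vartheta_q=0$. The gaps $\Delta_l=\vartheta_{p+l}-\vartheta_{p+l-1}$ are nonnegative, and \eqref{gap} gives
\begin{equation}\label{last}
\sum_{l=1}^j\lambda_l\Delta_l\le\eta .
\end{equation}
Hence
\[
-U_j(p)=\sum_{l=1}^j(\lambda_1+\dots+\lambda_{l-1})\Delta_l\le\frac{\eta}{R-1}.
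\]
Together with \eqref{ind}, this yields
\[
\eta\ge\frac{\nu-\delta}{R^\delta\big(s+\delta+\frac1{R-1}\big)} .
\]
For $\delta=0$, let $R\to\infty$ to obtain $\eta\ge\nu/s$. Thus $E_H\ge E$, and Theorem \ref{th:rule} completes the proof of \eqref{EH}. For $\delta=1$, let $R\to1+1/\sqrt{s+1}$ to obtain the first bound in \eqref{EW}.

\emph{Grouped rates.} Let $\delta=1$ and $b=s+2$, and take $\lambda_l=R^{\lceil l/b\rceil}+l$ for $l\ge1$, with $R$ a large integer. Inequality \eqref{last} holds for these rates as well. Summed by parts, it reads
\[
\sum_{l=1}^{\nu-1}(\lambda_l-\lambda_{l-1})(-\vartheta_{s+l})\le\eta .
\]
The case $p=0$ of Lemma \ref{lem:gap} gives $-\vartheta_i>1/\lambda_{i+1}$ for $i<\nu$. Keeping only the terms $l=(h-1)b+1$ therefore gives
\[
\eta\ge\sum_{h=1}^{\lfloor\nu/b\rfloor}\frac{\lambda_{(h-1)b+1}-\lambda_{(h-1)b}}{\lambda_{hb}} .
\]
Each summand tends to one as $R\to\infty$, which proves the second bound.
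\end{proof}

For the shortest stacks, $q=n+d$, the theorem gives $E_H=n+d$ and $E_W\ge\lceil(n+d)/3\rceil$.

\subsection{Runs with Oscillating Modes}
Oscillation provides the zeros needed for $W$ in every period. The next proof repeats the same data at geometrically increasing scales, an idea taken from the lower bound of \cite{CMP}.

\begin{theorem}\label{th:osc}
Let Assumption \ref{as} hold and $\nu\ge2$. There are $C,\alpha_0>0$, independent of $q$, such that for both stacks and $k=\lceil q/\nu\rceil$,
\[
\mu_X(q,\alpha)\le C\alpha^{k/(k-1)}\quad\text{whenever }0<\alpha\le\alpha_04^{-k}.
\]
In particular, $\mu_X(q,\alpha)=\Theta(\alpha^E)$ as $\alpha\to0$ if $\nu$ divides $q$.
\end{theorem}
\begin{proof}
Take $a(t)=e^t\gamma(t)$. The entries of $\gamma$ are $\cos2\pi lt$ and $\sin2\pi lt$ for $1\le l\le\lfloor\nu/2\rfloor$, together with $1$ if $\nu$ is odd. Then $\gamma$ has period one, $\|\gamma\|^2\le\nu$, and $N(c,t)\ge e^{t-1}\|c\|/\sqrt2$. Put
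\[
\sigma=\sqrt{C_0\alpha},\qquad\rho=(11\sigma)^{-1/(k-1)},\qquad\tau=22\nu\sigma/\rho .
\]
A suitable $\alpha_0$ ensures $\sigma\le\sigma_0$ and $\rho\ge2$. Since $k\ge2$, it suffices to prove $\mu_X(q,\alpha)\le C_0\tau^2$. Suppose otherwise, and take the times of Lemma \ref{lem:force}.

Let $T_0=-\infty$ and $T_i=(i-k)\ln\rho$ for $1\le i\le k$. Call $[T_{i-1},T_i)$ stage $i$, and let $n_i$ count the listed times below $T_i$. Then $n_0=0$ and $n_k<k\nu$. Choose the smallest $i\in\{0,\dots,k\}$ that minimizes $n_i-i\nu$. It satisfies $i\ge1$ and
\begin{equation}\label{count}
n_i-n_{i-j}<j\nu\qquad(1\le j\le i).
\end{equation}

Stage $i$ thus contains fewer than $\nu$ listed times. Choose $c$ of norm $\rho^{1-i}$ orthogonal to $\gamma$ at all of them. If there are none, choose it orthogonal to $\gamma(0)$. By periodicity, $c^Ta$ has a zero $t\in[T_i-1,T_i]$, and there
\[
N(c,t)\ge\frac{\rho^{1-k}}{\sqrt2\,e^2}\ge\sigma .
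\]
So \eqref{adm} holds.

Stage $i$ contributes nothing to \eqref{force}. By \eqref{count}, stage $i-j$ contains fewer than $(j+1)\nu$ listed times, and each contributes at most $\nu(11\sigma)^2\rho^{-2j}$. The sum in \eqref{force} is therefore at most
\[
\nu^2\Big(\frac{11\sigma}\rho\Big)^2\sum_{j\ge1}(j+1)4^{1-j}<\tau^2,
\]
a contradiction.
\end{proof}

\begin{cor}\label{cor}
Let Assumption \ref{as} hold and $\nu\ge2$.
\begin{enumerate}
\item For every $q\ge n+d$,
\[
\Big(1-\frac3{\sqrt s}\Big)\frac\nu s\le E_W-1\le\frac\nu s .
\]
\item For $\alpha\le1$, any $q\ge\nu(1+\ln(11/\alpha))$ gives $\mu_X\ge\alpha/30$. Conversely, for each $c>0$ there is $c'>0$ such that, for small $\alpha$, the bound $\mu_X\ge c\alpha$ requires $q\ge c'\ln(1/\alpha)$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem \ref{th:rule} gives the upper bound in 1) and the first claim in 2). If $\nu\ge\sqrt s$, the first entry of the maximum in \eqref{EW} is at least $(1-1/\sqrt s)^3\nu/s$. If $\nu<\sqrt s$, Theorem \ref{th:osc} gives $E_W-1\ge\nu/(s+\nu)\ge(1-1/\sqrt s)\nu/s$. This proves 1).

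For the converse in 2), Theorem \ref{th:osc} shows that either $\alpha>\alpha_04^{-k}$ or $\alpha^{1/(k-1)}\ge c/C$. Both cases give $q\ge k\ge c'\ln(1/\alpha)$.
\end{proof}

\subsection{Permanence of the Loss}
So far the guarantee is due at the end of each finite run. With more than one input, waiting does not help.

\begin{theorem}\label{th:perm}
Let $d\ge2$. Theorems \ref{th:main} and \ref{th:osc} and Corollary \ref{cor} remain true if the guarantee is required only as $t\to\infty$, and only on runs that are defined for all future time and along which $(x,u,r)$ decays exponentially.
\end{theorem}
\begin{proof}
Theorem \ref{th:rule} is unaffected. It suffices to continue each switched run of Lemma \ref{lem:force} to rest inside $w_c^\perp$. For this purpose, $S_0$ is chosen in a particular way.

By Heymann's lemma, choose $F$ such that $A+BF$ is controllable from the first column of $B$. Put $\omega=u_d-(Fx)_d$ and $\xi=(x,u_1,\dots,u_{d-1})\in\mathbb R^\nu$. With $v=(\dot u_1,\dots,\dot u_{d-1})$, the plant becomes
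\[
\dot\xi=A'\xi+B'v+g\omega,
\]
where $(A',B')$ is controllable and $\omega$ is free.

Heymann's lemma and pole placement give $F'$ and $b$ such that $A'+B'F'$ has characteristic polynomial $P$ and is controllable from $B'b$. After $b$ is multiplied by a large number, it is also controllable from $g+B'b$. Set $v=F'\xi+b\omega$. In the controller canonical form, $\xi$ is an invertible image of $(y,\dots,y^{(\nu-1)})$ and $\omega=P(D)y$. This defines a matrix $S_0$ as required in Lemma \ref{lem:gen}. Moreover, $P_c(D)y=\omega+\psi(c)^T\xi$ with $\psi$ linear.

Choose $F''$ with $A'+B'F''$ Hurwitz. Starting one time unit after the switch, continue the trajectory $S_0Jy$ by
\[
v=F''\xi,\qquad\omega=-\psi(c)^T\xi .
\]
The continuation is continuous and stays in the required hyperplane. For some $c_0\in(0,1]$, it decays exponentially, uniformly in $\|c\|\le c_0$. It yields a run as in Lemma \ref{lem:gen}, where for $W$ one applies $1+D/k_m$ to it. Decreasing $\epsilon$, and switching with $c_0c$ in place of $c$, changes only the constant $C_0$ in Lemma \ref{lem:force}.
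\end{proof}

\begin{remark}
The convergence theorem of \cite{BBK} assumes the rank conditions and is not contradicted. The results here limit what can be certified in advance. With the other gains fixed, certifying a prescribed rate by the formula of \cite{BBK} on all runs of level $\alpha$ requires $k_\phi\ge\alpha^{-E+o(1)}$. No choice of $k_\phi$ affects the identifier, whose worst-case error gain is at least $\alpha^{-E_W/2+o(1)}$.
\end{remark}

\begin{remark}
The impossibility bounds also cover schemes that replace or purge samples, provided that $q$ counts all writes, since discarding a sample can only decrease $\Omega$. They do not cover randomized rules, or memories that store integrals of the data.
\end{remark}

\section{Illustrative Example}
The plant simulated in \cite{BBK} has $n=2$ and $d=1$ and satisfies Assumption \ref{as}. Theorems \ref{th:rule}--\ref{th:osc} give the following exponents for it.
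\[
\begin{array}{c|cccc}
q&3&4&5&6\\\hline
E_H&3&2&5/3&3/2\\
E_W&[2,3]&2&[3/2,5/3]&3/2
\end{array}
\]
An interval marks a value that is bounded but not determined here. With four slots, the best worst-case error gain of the identifier is of order $\alpha^{-1}$. With six slots it is of order $\alpha^{-3/4}$. No fixed number of slots attains the order $\alpha^{-1/2}$.

\section{Conclusion}
Under Assumption \ref{as}, a deterministic write-once stack loses a power of the excitation level in the worst case. For the state--reference stack the exponent is exactly $q/(q-n-d+1)$, and a threshold test attains it without knowledge of the plant. For the filtered stack with $n+d\ge3$, the same exponent is exact when $n+d-1$ divides $q$. Its exact value for the other stack lengths remains open, as does the permanence of the loss for single-input plants.

\appendix
\begin{proof}[Proof of Lemma \ref{lem:switch}]
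The derivatives of $f$ are bounded on $(-\infty,0]$, and the coefficients of $P_c$ are bounded. This gives 1). The difference $\varphi=h-f$ satisfies $P_c(D)\varphi=-c^Ta$ and $\varphi^{(i)}(t_*)=0$ for $i<\nu$. This gives 2).

Both $f$ and $h$ lie in $\ker(PP_c)(D)$, which is invariant under $D$. On this space let $|\cdot|_*$ be the Euclidean norm of the derivatives of orders $0,\dots,2\nu-1$ at $t_*$. In these coordinates $D$ is a companion matrix that is continuous in $c$ and independent of $t_*$. By compactness, $|\cdot|_*$ is uniformly equivalent to the $L^2$ norms on $[t_*-1,t_*]$ and on $[t_*,t_*+1]$.

Let $V$ be a polynomial of degree at most $\nu$ with a unit coefficient vector. By uniqueness for linear differential equations, $V(D)$ is injective on the subspace whose derivatives of order below $\nu$ vanish at $t_*$. By compactness in $(c,V)$, it is uniformly bounded below there. With constants independent of $t_*$, $c$ and $V$, it follows that
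\begin{align*}
\|V(D)y\|_{L^2[t_*-1,t_*+1]}&\gtrsim|V(D)f|_*+|V(D)h|_*\\
&\ge|V(D)\varphi|_*\gtrsim|\varphi|_*\\
&\gtrsim|P_c(D)\varphi|_*\gtrsim N(c,t_*).
\end{align*}
Squaring gives 3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:schur}]
The case $k=1$ is trivial. For integers $0\le b_1<\dots<b_{k-1}$, the quotient
\[
\frac{\det[Y_i^{b_j}]}{\prod_{i<j}(Y_j-Y_i)}
\]
is a Schur polynomial \cite[Ch.~I, Secs.~3, 5, 6]{Mac}. Its coefficients are nonnegative. It contains $\prod_iY_i^{b_i-i+1}$ with coefficient one, and the exponent vector of this monomial majorizes all others that occur. For $0<Y_1\le\dots\le Y_{k-1}$, the polynomial therefore lies between this monomial and a constant multiple of it.

Put $Y_i=e^{z_i}$, first for distinct $z_i$. Form the $k\times k$ determinant with rows $(Y_i^{\lambda_l})_l$, $i<k$, and last row $(e^{\lambda_lt})_l$. Divide it by $\prod_{i<j}(Y_j-Y_i)$. The result vanishes at each $t=z_i$. Up to sign, the coefficient of $e^{\lambda_lt}$ is the Schur polynomial with dominant monomial
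\[
\prod_{i<l}Y_i^{\lambda_i-i+1}\prod_{i\ge l}Y_i^{\lambda_{i+1}-i+1}.
\]
Both facts extend to coinciding $z_i$ by continuity. Dividing by the coefficient of $e^{\lambda_kt}$ gives the stated bounds.
\end{proof}

\end{document}
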